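# One Generic Bit of Side Information for Latent MDPs and POMDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a latent MDP (LMDP), one of $M$ hidden contexts governs each episode, and learning can take exponentially many episodes in $M$. Kwon, Efroni, Mannor and Caramanis (2023) removed this barrier with a hint given before the episode, provided the law of the hint determines the distribution of the context. Such a hint needs at least $M$ values. We show that a single bit suffices if it is generic. Once the bias of the bit in each context is perturbed at random, every LMDP can be learned from quasi-polynomially many episodes. So can every finite mixture of weakly revealing POMDPs. With one generic bit *after* each episode, the same algorithm learns every POMDP. The dynamics are worst-case: we assume no separation, mixing, reachability or minimum context probability, and the perturbation is drawn only once. Conversely, for every fixed hint with $k$ values, some LMDPs with $A$ actions require $\Omega(A^{M/k})$ episodes.

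## 1 Introduction

An agent that cannot see the state of its environment may need exponentially many trials to learn how to act (Krishnamurthy et al., 2016). This is so even when the hidden information is a fixed context, such as the type of a user. The resulting model is the LMDP, whose sample complexity is exponential in the number $M$ of contexts (Kwon et al., 2021, 2024).

Kwon et al. (2023) asked which natural assumptions make LMDPs learnable. Their answer was *prospective side information*, a noisy hint about the context that arrives before the episode. They require the emission matrix of the hint to be injective. A system with a thousand user types therefore needs a hint with a thousand values. They also left open what side information can do in more general partially observed MDPs (POMDPs).

Must side information reveal the hidden state in order to help? We show that it need not. Hard instances depend on exact cancellations between hidden states. A slightly perturbed bit breaks enough of these cancellations to guide exploration, although it identifies almost nothing.

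| Environment | Side information | Episodes |
|---|---|---|
| LMDP | none | exponential in $M$ (Kwon et al., 2021, 2024) |
| LMDP | revealing, at least $M$ values | polynomial (Kwon et al., 2023) |
| POMDP | all latent states, in hindsight | polynomial (Lee et al., 2023) |
| LMDP | any fixed hint with $k$ values | **at least $A^{\lceil M/k\rceil}/2-1$** (Theorem 4.1) |
| LMDP, or mixture of revealing POMDPs | one generic bit, in advance | **quasi-polynomial** (Theorem 4.2) |
| POMDP | one generic bit, in hindsight | **quasi-polynomial** (Theorem 4.3) |

*Table 1: Sample complexity under worst-case dynamics. New results are in bold.*

**Our Contributions.** Suppose the law of the bit is perturbed by noise of size $\sigma$. We give an algorithm that reaches accuracy $\epsilon$ for all history-dependent policies after
$$\epsilon^{-2}\,\sigma^{-O(\log H)}\,N^{O(\log^2 H)}$$
episodes. Here $H$ is the horizon, and $N$ is polynomial in the problem size, the inverse failure probability and $\log(1/\epsilon\sigma)$.

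In the hindsight setting the bit can be the reward itself. Thus any POMDP with a randomly perturbed reward table is learnable from one success-or-failure signal per episode, with no condition on its observations. Our bounds are quasi-polynomial rather than polynomial, and they concern samples rather than computation.

## 2 Preliminaries

All sets are finite. An episode has $H\ge2$ steps. At step $t$ the agent sees $o_t$ and plays one of $A\ge2$ actions $a_t$. Write $x_t=(o_t,a_t)$ and $\tau=x_{1:H}$. For a policy $\pi$, let $\pi(\tau)$ be the product of its action probabilities. An *environment* is a function $P(\tau)=\prod_t\Pr(o_t\mid x_{1:t-1})$, so the trajectory has law $\pi(\tau)P(\tau)$.

**Probes.** A *probe* on an interval of steps is a function $u=\pi g$ of the $x_t$ in that interval. Here $\pi$ is a policy that sees only the interval, and $|g|\le1$. We treat $P$ as the linear form $P(u)=\sum_\tau P(\tau)u(\tau)$. We write $u\otimes y$ for the product of functions on consecutive intervals, and $e_x$ for the indicator of $x$.

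A mixture of policies is a policy, so the probes form a symmetric convex set. A product of probes is a probe. Every probe can be split at any step as
$$u=\sum_x\pi(x)\,e_x\otimes y_x,\tag{1}$$
where $x$ ranges over the earlier part and each $y_x$ is a probe on the later part.

**Definition 2.1 (Latent mixture).** In each episode a hidden context $m\in[M]$ is drawn with probability $w_m$, and the agent interacts with an environment $P_m$. For each $m$ and $c<H$, the matrix $P_m(x_{1:c},x_{c+1:H})$ has rank at most $r$. Moreover, for some $\alpha\in(0,1]$,
$$\alpha\,|P_m(h\otimes y)|\le A^{c-H}\sum_{\omega}|P_m(h\otimes e_\omega)|\tag{2}$$
for every real function $h$ of $x_{1:c}$ and every probe $y$ on the remaining steps.

These conditions concern each context separately. An LMDP with $S$ states satisfies them with $r=SA$ and $\alpha=1$, if each reward is bundled with the next state. Rank-$r$ MDPs also satisfy them with $\alpha=1$. An $S$-state POMDP whose emission matrices obey $\|\mathbb Ov\|_1\ge\alpha\|v\|_1$ satisfies them with $r=S$.

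**Generic Side Information.** We study two kinds of hint $\iota$. In both, $\sigma\in(0,1]$, and a vector $p$ is drawn once, after the rest of the instance is fixed. The learner never sees $p$.

**Assumption 1 (Prospective hint).** The environment is a latent mixture. Before the episode, the agent receives $\iota$ drawn from
$$\mathbb I_p(\cdot\mid m)=\mathbb I_0(\cdot\mid m)+p_m\chi_m,\qquad p\sim\mathrm{Unif}[0,\sigma]^M .$$
Both $\mathbb I_0$ and the directions $\chi_m$ are arbitrary, provided $\|\chi_m\|_1\ge1$ and every $\mathbb I_p(\cdot\mid m)$ is a distribution.

The basic example is one bit with $\Pr(\iota=1\mid m)=\frac12+p_m$, for $\sigma\le\frac12$.

**Assumption 2 (Hindsight bit).** The environment is an arbitrary POMDP with $S$ latent states, where $o_t\sim\mathbb O_t(\cdot\mid s_t)$ and $s_{t+1}\sim\mathbb T_t(\cdot\mid s_t,a_t)$. After the episode, the agent receives
$$\iota\sim\mathrm{Ber}\Big(\frac1H\sum_{t=1}^H\phi(s_t,a_t)\Big),\qquad \phi=\phi_0+p,\quad p\sim\mathrm{Unif}[0,\sigma]^{S\times A}.$$
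The table $\phi_0$ is arbitrary, with values in $[0,1-\sigma]$.

**Model Class.** A policy is *blind* if it ignores $\iota$. A *model* is the function $F(\tau,\iota)$ for which a blind policy produces the law $\pi(\tau)F(\tau,\iota)$.

The learner knows $\sigma$, the other size parameters, and a class of models of the relevant kind that contains the truth. For each $\zeta\in(0,1)$, we assume the class has a $\zeta$-cover of log-size at most $\kappa\log(e/\zeta)$, with $\kappa\ge1$, in the distance $\max_\pi\|\pi\cdot(F-F')\|_1$. For tabular models, rounding the parameters gives a $\kappa$ that is polynomial in their number and in $H$. The numbers of observations and hint values enter our bounds only through $\kappa$.

**Notation.** We put $\ell=\lceil\log_2H\rceil$. Linear maps and multilinear forms carry their operator norms. A *unit* vector means one of norm at most one.

## 3 Related Work

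Kwon et al. (2021) proved the exponential lower bound for LMDPs, and Kwon et al. (2024) gave an assumption-free algorithm with exponent $O(M)$. Chen et al. (2024) obtained polynomial bounds when the contexts are separated and the horizon is long enough to identify them. The closest work is Kwon et al. (2023), from which we take the prospective model and the idea of exploring with blind policies.

Sample-efficient algorithms for POMDPs usually assume that observations reveal the belief (Liu et al., 2022; Golowich et al., 2022). Others use hindsight, in the form of the latent trajectory (Lee et al., 2023) or repeated observations (Guo et al., 2023). Assumption 2 resembles the trajectory feedback of Efroni et al. (2021), where the states are visible. Our perturbation model is smoothed analysis (Spielman and Teng, 2004). Bhaskara et al. (2019) used smoothing to learn overcomplete hidden Markov models under conditions on the transition matrix.

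The proof borrows several ideas:

- The warm-up below is a classical fact about spaces of matrices (Flanders, 1962).
- Formula (6) has the form of the tangent-space projector for tensor trains (Lubich et al., 2015).
- We use barycentric spanners (Awerbuch and Kleinberg, 2008), the gap between operators (Kato, 1966), and the exponential mechanism (McSherry and Talwar, 2007).
- Stabilizing an intermediate output so that randomness can be reused follows Saks and Zhou (1999) and Dwork et al. (2015).

**A Generic Bit Is Not Revealing.** The emission matrix of one bit has a kernel of dimension at least $M-2$, whatever the perturbation. So the assumption of Kwon et al. (2023) fails for every $M\ge3$. Under Assumption 2 the observations may even be constant. Our algorithm never estimates a belief or identifies a context.

## 4 Learning with Generic Side Information

### 4.1 Warm Up: Two Steps and Exact Arithmetic

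Suppose we can observe a matrix $G_p=G^0+\sum_jp_jG^j$ but not its summands. For generic $p$, the rank of $G_p$ is maximal. If $u^\top G_p=0$ and $G_pv=0$, then $u^\top G^jv=0$ for every $j$, since otherwise moving $p_j$ would increase the rank.

Let $U$ rewrite each row in terms of a row basis of $G_p$, and let $V$ do the same for columns. Then
$$G^j\big((I-U)u,\,(I-V)v\big)=0\qquad\text{for all }u,v,j .$$
So every entry of every *hidden* summand is a known combination of its entries in a few known rows and columns. This tells us which experiments are enough to run.

### 4.2 What Goes Wrong over $H$ Steps?

With noise, the identity above loses a polynomial factor. Applying it step by step would lose a factor exponential in $H$. Hidden states of small probability cannot simply be discarded, because they occur at every scale. We therefore compress half of the horizon at once and recurse.

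The second problem is that later experiments are chosen from data that depend on $p$. The vector $p$ need not be generic for those experiments. We choose them in a way that is insensitive to small changes in $p$. In effect, each choice uses up some leading digits of $p$ and leaves the remaining digits random.

### 4.3 Hardness of Fixed Hints

If the dynamics may depend on the emission matrix, no small hint is enough.

**Theorem 4.1.** *Fix any emission matrix with $k$ hint values and $M$ contexts, and let $R=\lceil M/k\rceil$. There is a family of LMDPs with this emission matrix, $O(R)$ states and horizon $R+1$ with the following property. Any algorithm that finds a $1/(3R)$-optimal policy with probability at least $1/2$ on every member needs at least $A^R/2-1$ episodes.*

### 4.4 Recursive Blind Exploration Suffices

In the next two theorems, $\epsilon,\delta\in(0,1)$. Probabilities are over $p$, the episodes and the algorithm.

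**Theorem 4.2.** *Under Assumption 1, there is an algorithm that plays blind policies for at most*
$$\epsilon^{-2}\sigma^{-2\ell}\Big(\frac{MrAH\kappa}{\alpha\delta}\log\frac e{\epsilon\sigma}\Big)^{O(\ell^2)}$$
*episodes and returns a model. With probability at least $1-\delta$, this model predicts the law of $(\tau,\iota)$ within $\ell_1$-distance $\epsilon$ for every policy, including policies that use the hint.*

**Theorem 4.3.** *Under Assumption 2, there is an algorithm that uses at most*
$$\epsilon^{-2}\sigma^{-2\ell}\Big(\frac{SAH\kappa}{\delta}\log\frac e{\epsilon\sigma}\Big)^{O(\ell^2)}$$
*episodes. With probability at least $1-\delta$, simultaneously for every policy $\pi$, it estimates the law of $\tau$ within $\ell_1$-distance $\epsilon$ and the value $\frac1H\mathbb E^\pi\sum_t\phi(s_t,a_t)$ within $\epsilon$.*

Planning with these estimates gives a $2H\epsilon$-optimal policy for any observed per-step reward in $[-1,1]$. In Theorem 4.3 it also does so for the latent reward $\phi$. Exploring and then committing gives regret $\tilde O(K^{2/3})$ over $K$ episodes, with a quasi-polynomial leading factor.

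**A Common Framework.** In both settings the true model is affine in $p$:
$$F_p=F^0+\sum_{j=1}^np_jF^j .$$
For each $c\le H$ we choose a space $\mathcal Z_c$ of *tests* $z=A^{c-H}g(x_{c+1:H},\iota)$. It is normed by $\|g\|_\infty$ and contains the test with $g\equiv1$. A test plays uniformly after step $c$ and reports $g$. Appendix B verifies the following two conditions in both settings.

**Condition 1 (Rank).** Take any model in the class, or any of $F^0,\dots,F^n$. Arrange it as a matrix whose rows are indexed by the $x_t$ in an interval of steps, and whose columns are indexed by all other variables. This matrix has rank at most $d$. We put $D=(n+1)d$.

**Condition 2 (Sensitivity).** There is $\Lambda\ge1$ with the following property. For all $p$, all $c<b\le H$, every function $h$ of $x_{1:c}$, every probe $y$ on $(c,b]$ and every unit $z\in\mathcal Z_b$,
$$|F_p(h\otimes y\otimes z)|\le\Lambda\sum_{j=1}^n\ \max_{\text{unit }z'\in\mathcal Z_c}|F^j(h\otimes z')| .\tag{3}$$

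**Subproblems.** A subproblem fixes a policy $\mu$ for the first $f$ steps and leaves the steps $(f,b]$ free. For $t\ge f$, let $\mathcal L_t$ be the space of functions of $x_{1:t}$ that vanish where $\mu(x_{1:f})=0$. Its unit ball is the set of probes whose policy begins with $\mu$. The goal is to estimate $F_p$ in the seminorm
$$\|F\|_{\mu,b}=\max\{|F(u\otimes z)|:\ u\in\mathcal L_b,\ z\in\mathcal Z_b\text{ unit}\}.\tag{4}$$

Let $c$ be the midpoint of $(f,b]$. Let $\mathcal R_t$ be the space of functions of $x_{t+1:c}$, with the probes as its unit ball. Then $\mathcal L_c=\mathcal L_t\otimes\mathcal R_t$ as vector spaces.

Given a scale $\lambda>0$, a model $F$ has two *flattenings* at each $f<t<c$:
$$u\mapsto F(u\otimes\cdot\otimes\cdot)/\lambda\quad\text{on }\mathcal L_t,\qquad v\mapsto F(\cdot\otimes v\otimes\cdot)/\lambda\quad\text{on }\mathcal R_t .$$
Their values are bilinear forms on $\mathcal R_t\times\mathcal Z_c$ and $\mathcal L_t\times\mathcal Z_c$, respectively.

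**The Gap.** For a linear map $T$, consider the unit ball $\{(u,Tu):\|u\|,\|Tu\|\le1\}$ of its graph. Let $\mathrm{gap}(T,T')$ be the Hausdorff distance between two such balls, in the maximum of the two norms. Let $\rho(F,F')$ be the largest gap between corresponding flattenings, or zero if there are none. This is a pseudometric.

A point of one ball that lies within $\eta$ of the other graph lies within $2\eta$ of the other ball, by rescaling. Hence $\rho(F,F')\le2\|F-F'\|_{\mu,c}/\lambda$.

**Splices.** A *spanner* of a linear map $T$ is a list of $\operatorname{rank}T$ unit vectors $u_i$ such that $Tu=\sum_i\gamma_i(u)Tu_i$ for some unit linear functionals $\gamma_i$. One always exists (Lemma A.1).

For a model $\tilde F$, fix a spanner of each flattening and a policy underlying each of its probes. This gives lists $\mathcal P_t$ of policies on $[1,t]$ and $\mathcal Q_t$ of policies on $(t,c]$. Set $\mathcal P_f=\{\mu\}$ and $\mathcal P_c=\emptyset$, and let $\mathcal Q_c$ contain only the empty policy.

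A *splice* at $t\in(f,c]$ follows a member of $\mathcal P_{t-1}$ or $\mathcal P_t$ for $t-1$ steps, plays one uniform action, and then follows a member of $\mathcal Q_t$. There are at most $2HD^2$ splices, counted with multiplicity. Let $\mu'(\tilde F)$ be their uniform mixture.

**Compression.** Suppose $\rho(\tilde F,\hat F)\le1/(4D^2)$. For each flattening $\hat T$ of $\hat F$, Lemma 5.2 gives a map
$$U=\sum_i\gamma_i(\cdot)\,u_i,\qquad\|\gamma_i\|\le2,\qquad\|\hat T(I-U)\|\le1,\tag{5}$$
where $(u_i)$ is the corresponding spanner for $\tilde F$. Call these maps $U_t$ on $\mathcal L_t$ and $V_t$ on $\mathcal R_t$. With $U_f=I$, $U_c=0$ and $V_c=I$, define
$$C_t=U_{t-1}\otimes I-U_t,\qquad \Pi=\sum_{t=f+1}^cC_t\otimes V_t .\tag{6}$$
We write $F\circ\Pi$ for the form obtained by applying $\Pi$ to the first $c$ steps.

**Parameters.** For the top-level values of $\epsilon,\sigma,\delta$, set
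$$\delta_0=\frac\delta{4H},\qquad\epsilon_*=\epsilon\,(\sigma N^{-\ell-1})^{\ell},\qquad\zeta=\frac{\epsilon_*}{6A},\qquad\beta=4D^2\log\frac{|\mathcal F|}{\delta_0}.$$
Here $\mathcal F$ is a $\zeta$-cover consisting of models in the class, and $N$ is an integer with
$$N\ge2^{12}AHD^9\Lambda\,\delta_0^{-1}\log(|\mathcal F|/\delta_0).\tag{7}$$
The right side is logarithmic in $N$. So $N$ can be taken polynomial in $A,H,D,\Lambda,\kappa,1/\delta$ and $\log(e/\epsilon\sigma)$.

> **Algorithm 1.** $\mathrm{Learn}(\mu,f,b,\epsilon,\sigma)$
>
> 1. If $b=f+1$, play $\mu$ followed by uniform actions for $\lceil32A^2\epsilon^{-2}\log(2|\mathcal F|^2/\delta_0)\rceil$ episodes. Return the minimum-distance estimate in $\mathcal F$ (Lemma A.3).
> 2. Set $c=\lfloor(f+b)/2\rfloor$ and $\lambda=\epsilon\sigma/N$.
> 3. Compute $\hat F\leftarrow\mathrm{Learn}(\mu,f,c,\lambda/N,\sigma)$.
> 4. Draw $\tilde F\in\mathcal F$ with probability proportional to $\exp(-\beta\rho(\tilde F,\hat F))$. If $\rho(\tilde F,\hat F)>1/(4D^2)$, return $\hat F$.
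> 5. Compute $\hat F'\leftarrow\mathrm{Learn}(\mu'(\tilde F),c,b,\epsilon/N,\sigma/N)$.
> 6. Return the element of $\mathcal F$ closest to $\hat F'\circ\Pi$ in $\|\cdot\|_{\mu,b}$.

**Theorem 4.4.** *Assume Conditions 1 and 2, and let $p$ be uniform on $[0,\sigma]^n$. For $1\le b\le H$, the call $\mathrm{Learn}(\emptyset,0,b,\epsilon,\sigma)$ uses at most $\epsilon^{-2}\sigma^{-2\ell}N^{2\ell^2+2\ell+2}$ episodes. With probability at least $1-\delta$, its output is within $\epsilon$ of $F_p$ in $\|\cdot\|_{\emptyset,b}$.*

## 5 Analysis

### 5.1 Upper Bound

We state three lemmas, proved in Appendix B, and then prove Theorem 4.4. The first is a robust form of the warm-up. Its constants do not depend on the size of the forms, so it applies at every scale $\lambda$.

**Lemma 5.1.** *Let $G_p=G^0+\sum_{j\le n}p_jG^j$ be bilinear forms on finite-dimensional normed spaces, with each $G^j$ of rank at most $d$. Let $p$ be uniform on a cube of side $\sigma$. Put*
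$$|u|_p=\max(\|u\|,\|G_p(u,\cdot)\|),\qquad |v|_p=\max(\|v\|,\|G_p(\cdot,v)\|).$$

*(a) For each $j\ge1$ there is $W_j(p)\ge0$ with $\mathbb EW_j\le32D^4/\sigma$ such that $|G^j(u,v)|\le W_j\,|u|_p|v|_p$ for all $u,v$.*

*(b) Divide the cube into $N^n$ equal subcubes, and draw $p'$ uniformly from the subcube containing $p$. The expected gap between $u\mapsto G_p(u,\cdot)$ and $u\mapsto G_{p'}(u,\cdot)$ is at most $48D^5/N$.*

**Lemma 5.2.** *Let $\tilde T,\hat T$ have rank at most $D$ and gap at most $1/(4D^2)$. For every spanner $(u_i)$ of $\tilde T$, there is a map $U$ satisfying (5).*

The third lemma says that compression preserves all later predictions, and that the splices cover its image.

**Lemma 5.3.** *Fix a subproblem and a scale $\lambda$, and let $p$ be uniform on a cube of side $\sigma$. There is $W(p)\ge0$ with $\mathbb EW\le32HD^5/\sigma$ and the following property. Whenever $\|\hat F-F_p\|_{\mu,c}\le\lambda/N$ and $\Pi$ is built from $\tilde F,\hat F$ by (5) and (6),*

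*(a) $\|F_p-F_p\circ\Pi\|_{\mu,b}\le12D^4\Lambda W\lambda$;*

*(b) $\|(F'-F_p)\circ\Pi\|_{\mu,b}\le8AHD^3\,\|F'-F_p\|_{\mu'(\tilde F),b}$ for every $F'\in\mathcal F$.*

**Proof of Theorem 4.4.** The recursion has depth at most $\ell$ and at most $H$ leaves. Each level multiplies the accuracy parameter by at least $\sigma N^{-\ell-1}$, so every call has accuracy parameter at least $\epsilon_*$. Together with (7), this gives the episode count.

For correctness, we prove the following by induction on $b-f$.

> *Fix the arguments of a call, and let $p$ be uniform on any subcube whose side equals the argument $\sigma$. Then the error in $\|\cdot\|_{\mu,b}$ exceeds the argument $\epsilon$ with probability at most $(4(b-f)-3)\delta_0$.*

*Base case.* Let $\nu$ be the policy played in line 1. Every unit product $u\otimes z$ satisfies $|u\otimes z|\le A\nu$ pointwise. By Lemma A.3, with probability at least $1-\delta_0$ the $\ell_1$-error under $\nu$ is at most $3\zeta+\epsilon/(2A)\le\epsilon/A$.

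*Inductive step: reusing the perturbation.* The induction hypothesis applies directly to line 3. It does not yet apply to line 5, because $\mu'(\tilde F)$ depends on $p$.

Draw $p'$ as in Lemma 5.1(b). Each flattening is a bilinear form on its domain and the dual of its codomain, so the lemma gives
$$\mathbb E\,\rho(F_p,F_{p'})\le96HD^5/N .$$

Let $\tilde F^\circ$ be drawn as in line 4, with $F_{p'}$ in place of $\hat F$. By the triangle inequality for $\rho$, the two sampling laws have likelihood ratio at least $\exp(-2\beta\rho(\hat F,F_{p'}))$. Their total variation distance is therefore at most $2\beta\rho(\hat F,F_{p'})$.

Couple the two draws maximally, given $p$, $p'$ and $\hat F$. If line 3 succeeds, then $\rho(\hat F,F_p)\le2/N$. Hence, by (7),
$$\Pr(\text{line 3 succeeds and }\tilde F\ne\tilde F^\circ)\le2\beta\,\frac{2+96HD^5}N\le\delta_0 .$$

The conditional law of $\tilde F^\circ$ depends only on $p'$. So, given the subcube and $\tilde F^\circ$, the vector $p$ is still uniform on that subcube, whose side is $\sigma/N$. The induction hypothesis thus applies to line 5 run with $\mu'(\tilde F^\circ)$. We couple this run to coincide with the actual one whenever $\tilde F=\tilde F^\circ$.

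*Inductive step: combining the estimates.* Since $\hat F\in\mathcal F$ has score zero, line 4 returns early with probability at most $|\mathcal F|e^{-\beta/(4D^2)}=\delta_0$. By Markov's inequality, $W\le32HD^5/(\sigma\delta_0)$ except with probability $\delta_0$. The two recursive failures and these three events have total probability at most $(4(b-f)-3)\delta_0$.

Outside them, Lemma 5.3 and (7) give
$$\|\hat F'\circ\Pi-F_p\|_{\mu,b}\le\frac{384HD^9\Lambda\,\epsilon}{\delta_0N}+\frac{8AHD^3\epsilon}N\le\frac\epsilon4 .$$
The cover contains a model within $\zeta$ of $F_p$. So line 6 has error at most $\zeta+\epsilon/2\le\epsilon$. ∎

### 5.2 Lower Bound

We prove Theorem 4.1 by making the hint useless and then applying the lock of Kwon et al. (2021).

**Latent Contexts.** Tverberg's theorem (1966) states that any $(R-1)k+1$ points in $\mathbb R^{k-1}$ can be split into $R$ groups whose convex hulls share a point. Apply it to the columns of the emission matrix. We obtain $R$ priors with disjoint supports and the same hint law. Let $w$ be their average. The group $g\in\{0,\dots,R-1\}$ is then uniform and independent of the hint.

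**Dynamics.** Fix a secret action sequence $a^*_{1:R}$. The state records the step and whether the agent is alive. At a step $t<R$, playing $a_t^*$ kills the agent exactly when $g=t$. Any other action kills it exactly when $g<t$. At step $R$, the agent earns reward one if it is alive, $g=0$, and it plays $a_R^*$. All other rewards are zero.

**Proof of Theorem 4.1.** Before step $t$, the groups consistent with survival are all $g\ge t$ and exactly one $g<t$. The latter is $0$ precisely when all earlier actions were correct. Thus, for $t<R$, the chance of dying at step $t$ is $1/(R-t+1)$, whatever the actions and the hint.

We can therefore couple the learner's run with a reward-free run that does not depend on $a^*$. The two agree until the learner survives while playing all of $a^*$.

The optimal value is $1/R$. A $1/(3R)$-optimal policy must play $a^*$ along the surviving path with probability at least $2/3$, and a policy can do this for at most one sequence. So, after $K$ episodes, success requires $a^*$ to be among at most $K+1$ sequences determined by the reward-free run. For uniformly random $a^*$, this has probability at most $(K+1)/A^R$. ∎

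## 6 Conclusion

Side information can make exploration tractable without revealing the hidden state. One generic bit in advance suffices for all LMDPs and all finite mixtures of revealing POMDPs. One generic bit in hindsight suffices for all POMDPs. We do not know whether the exponent $O(\log^2H)$ can be made constant under the same assumptions.

## Appendix A: Auxiliary Lemmas

**Lemma A.1.** *Every linear map $T$ on a finite-dimensional normed space has a spanner.*

*Proof.* Choose unit vectors $u_i$ maximizing $|\det(Tu_1,Tu_2,\dots)|$ in the image of $T$. By Cramer's rule, the coordinates of $Tu$ in this basis have absolute value at most one for every unit $u$. ∎

The next lemma bounds adaptive probes in terms of product probes. We use it with the splitting (1).

**Lemma A.2.** *Let $G$ be a bilinear form of rank at most $D$ whose first argument is a function of $x$. Let $\pi\ge0$ be such that $\pi g$ is unit whenever $|g|\le1$. Then, for all unit vectors $y_x$,*
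$$\Big|\sum_{x:\pi(x)>0}\pi(x)\,G(e_x,y_x)\Big|\le D\|G\| .$$

*Proof.* Take a spanner $(v_i)$ of $y\mapsto G(\cdot,y)$, with functionals $\gamma_i$, and put $g_i(x)=\gamma_i(y_x)$. The sum equals $\sum_iG(\pi g_i,v_i)$. ∎

**Lemma A.3.** *Given $K$ independent samples from a distribution $Q$ and a finite set $\mathcal F$ of distributions, the minimum-distance estimate $\hat Q\in\mathcal F$ satisfies, with probability at least $1-\delta_0$,*
$$\|\hat Q-Q\|_1\le3\min_{Q'\in\mathcal F}\|Q'-Q\|_1+4\sqrt{\frac{\log(2|\mathcal F|^2/\delta_0)}{2K}} .$$

This is the minimum-distance bound of Devroye and Lugosi (2001, Chapter 6), with Hoeffding's inequality applied to the at most $|\mathcal F|^2$ comparison sets.

## Appendix B: Proofs of Upper Bounds

### B.1 Proof of Lemma 5.1

**Coordinates.** Take spanners $(u_i)$ of $u\mapsto(G^j(u,\cdot))_{j=0}^n$ and $(v_k)$ of $v\mapsto(G^j(\cdot,v))_{j=0}^n$. Each has at most $D$ elements. Let $\gamma(u)$ and $\gamma'(v)$ be their coefficient vectors, and let $(B_p)_{ki}=G_p(u_i,v_k)$. Then
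$$G_p(u,v)=\gamma'(v)^\top B_p\gamma(u).$$
The entries of $B_p\gamma(u)$ are the numbers $G_p(u,v_k)$, and similarly on the other side. Therefore
$$\|(\gamma(u),B_p\gamma(u))\|_2\le\sqrt{2D}\,|u|_p,\qquad\|(-B_p^\top\gamma'(v),\gamma'(v))\|_2\le\sqrt{2D}\,|v|_p .\tag{8}$$

**The graph has bounded variation.** The orthogonal projector onto the graph of $B_p$ is
$$\Gamma_p=\begin{pmatrix}I\\B_p\end{pmatrix}(I+B_p^\top B_p)^{-1}\begin{pmatrix}I&B_p^\top\end{pmatrix}.$$
Fix all coordinates except $p_j$. Each entry of $\Gamma_p$ is a ratio of polynomials of degree at most $2D$, with positive denominator and values in $[-1,1]$. A nonconstant entry takes each value at most $2D$ times, so its total variation is at most $4D$. There are at most $4D^2$ entries, and hence
$$\mathbb E\|\partial_j\Gamma_p\|\le16D^3/\sigma .$$

**Part (a).** For a fixed vector $\gamma$, differentiate the identity $\Gamma_p(\gamma,B_p\gamma)=(\gamma,B_p\gamma)$ to get
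$$(\partial_j\Gamma_p)(\gamma,B_p\gamma)=(I-\Gamma_p)\big(0,(\partial_jB_p)\gamma\big).$$
Take $\gamma=\gamma(u)$, and pair both sides with $(-B_p^\top\gamma'(v),\gamma'(v))$. This vector is orthogonal to the graph, so the right side becomes $G^j(u,v)$. By (8), we may take $W_j=2D\|\partial_j\Gamma_p\|$.

**Part (b).** Move from $p$ to $p'$ one coordinate at a time. The values $p_j,p_j'$ lie in the same one of $N$ subintervals. That subinterval is uniformly random and independent of the other coordinates. So each entry of $\Gamma$ changes by at most $4D/N$ in expectation. Writing $\eta=\|\Gamma_p-\Gamma_{p'}\|$, we get
$$\mathbb E\eta\le16nD^3/N\le16D^4/N .$$

Let $|u|_p\le1$, and define
$$(\bar\gamma,B_{p'}\bar\gamma)=\Gamma_{p'}(\gamma(u),B_p\gamma(u)),\qquad u'=u+\sum_i(\bar\gamma_i-\gamma_i(u))u_i .$$
By (8), this projection moves each block by at most $\sqrt2D\eta$ in $\ell_1$. Also $G_{p'}(u',v)=\gamma'(v)^\top B_{p'}\bar\gamma$. Hence both $\|u'-u\|$ and $\|G_{p'}(u',\cdot)-G_p(u,\cdot)\|$ are at most $\sqrt2D\eta$. By rescaling and symmetry, the gap is at most $3D\eta$. ∎

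### B.2 Proof of Lemma 5.2

Let $\tilde U=\sum_i\tilde\gamma_i(\cdot)u_i$ be given by the spanner. Then $\tilde T(I-\tilde U)=0$ and $\|I-\tilde U\|\le2D$.

Take a spanner $(v_k)$ of $\hat T(I-\tilde U)$, with functionals $\gamma_k'$, and put $h_k=(I-\tilde U)v_k$. The point $(h_k/(2D),0)$ lies in the unit ball of the graph of $\tilde T$. The gap bound therefore gives vectors $h_k'$ with
$$\|h_k'\|\le\frac1{2D},\qquad\|\hat T(h_k+h_k')\|\le\frac1{2D}.$$

Put $J=\sum_k\gamma_k'(\cdot)h_k'$. Then $\|J\|\le\frac12$, and the map
$$\hat T(I-\tilde U+J)=\sum_k\gamma_k'(\cdot)\,\hat T(h_k+h_k')$$
has norm at most $\frac12$.

Set $U=\tilde U(I+J)^{-1}$. Since $\|(I+J)^{-1}\|\le2$ and $I-U=(I-\tilde U+J)(I+J)^{-1}$, both bounds in (5) follow. ∎

### B.3 Proof of Lemma 5.3

Write $\bar U_t=I-U_t$ and $\bar V_t=I-V_t$. We first record how the maps in (5) act on a probe $u=\sum_x\pi(x)e_x\otimes y_x$.

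- For $U=\sum_i\gamma_i(\cdot)u_i$, we have $(U\otimes I)u=\sum_iu_i\otimes y_i$, where $y_i=\sum_x\pi(x)\gamma_i(e_x)y_x$. Here $\|y_i\|\le\sum_x\pi(x)|\gamma_i(e_x)|\le2$.
- For $V=\sum_k\gamma_k(\cdot)v_k$, we have $(I\otimes V)u=\sum_kh_k\otimes v_k$, where $h_k(x)=\pi(x)\gamma_k(y_x)$. Here $\|h_k\|\le2$.

**The error of compression.** The operators $C_t\otimes I$ telescope to the identity, and $\bar V_c=0$. Therefore
$$I-\Pi=\sum_{f<t<c}C_t\otimes\bar V_t,\qquad C_t=\bar U_t-\bar U_{t-1}\otimes I .\tag{9}$$

**Both factors are nearly invisible.** Fix $f<t<c$. Let $T$ denote the relevant flattening of $F_p$, and write $|u|=\max(\|u\|,\|Tu\|)$. The corresponding flattening of $\hat F$ is within $1/N$ of $T$.

By (5), the maps $\bar U_t$ and $\bar V_t$ have norm at most $3D$. The maps $T\bar U_t$ and $T\bar V_t$ therefore have norm at most $1+3D/N\le2$.

For unit $v\in\mathcal R_t$ and unit $z\in\mathcal Z_c$, consider the bilinear form
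$$(u',y)\mapsto F_p(\bar U_{t-1}u'\otimes y\otimes v\otimes z)/\lambda,$$
where $y$ is a function of step $t$. It has norm at most $2$ and rank at most $D$. By Lemma A.2, $\|T(\bar U_{t-1}\otimes I)\|\le2D$.

The first bullet above gives $\|C_t\|\le4D$. Thus, for unit $u\in\mathcal L_t$ and unit $v\in\mathcal R_t$,
$$|C_tu|\le4D,\qquad|\bar V_tv|\le3D .\tag{10}$$

**Part (a).** For each $j\ge1$, fix a spanner $(z_{ji})_i$ of the map $z\mapsto F^j(\cdot\otimes z)$ on $\mathcal Z_c$. It has at most $d$ elements and does not depend on $p$.

Apply Lemma 5.1(a) to $F_p(u\otimes v\otimes z_{ji})/\lambda$ on $\mathcal L_t\times\mathcal R_t$, and let $W_{tji}$ be its variable for coordinate $j$. Put $W=\sum_{t,j,i}W_{tji}$, so that $\mathbb EW\le32HD^5/\sigma$.

Lemma 5.1(a) holds for all vectors at once, including vectors that depend on $p$. So (10) gives, for all unit $u,v,z$,
$$|F^j(C_tu\otimes\bar V_tv\otimes z)|\le12D^2\lambda\sum_iW_{tji}.$$
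Now use (9), and Lemma A.2 at each cut $t$. For every unit $h\in\mathcal L_c$,
$$\sum_j\max_{\text{unit }z\in\mathcal Z_c}|F^j((I-\Pi)h\otimes z)|\le12D^3W\lambda .$$
By Condition 2,
$$|F_p((I-\Pi)h\otimes y\otimes z)|\le12D^3\Lambda W\lambda$$
for every probe $y$ on $(c,b]$ and every unit $z\in\mathcal Z_b$. Lemma A.2 at the cut $c$ proves (a).

**Part (b).** Let $h\in\mathcal L_c$ be unit. By the second bullet, $(I\otimes V_t)h=\sum_kh_k\otimes v_k$ with $\|h_k\|\le2$.

The vector $U_th_k$ is a combination of spanner probes, with coefficients at most $4$ in absolute value. By the first bullet, $(U_{t-1}\otimes I)h_k$ is a sum of spanner probes multiplied by one-step functions bounded by $4$. When $t=f+1$, it is simply $h_k$, which is bounded pointwise by $2\mu$.

Each resulting term of $\Pi h$ is thus bounded pointwise by $4A$ times its own splice. Summing over the splices gives
$$|\Pi h|\le8AHD^2\,\mu'(\tilde F)\qquad\text{pointwise}.$$
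It follows that
$$|(F'-F_p)(\Pi h\otimes y\otimes z)|\le8AHD^2\,\|F'-F_p\|_{\mu'(\tilde F),b}$$
for all probes $y$ on $(c,b]$ and all unit $z\in\mathcal Z_b$. The difference $F'-F_p$ has rank at most $2d\le D$ at the cut $c$, so Lemma A.2 proves (b). ∎

### B.4 Proof of Theorem 4.2

Here $n=M$ and $F^m(\tau,\iota)=w_mP_m(\tau)\chi_m(\iota)$. Let $\mathcal Z_c$ contain all tests.

**Condition 1.** Suppose a function has rank at most $r$ at both ends of an interval. Choose $r$ spanning prefixes and $r$ spanning suffixes. Their pairs span all columns of the interval matrix, so that matrix has rank at most $r^2$. Summing over contexts, we may take $d=Mr^2$.

**Condition 2.** Put $z_m=\sum_\iota\mathbb I_p(\iota\mid m)\,z(\cdot,\iota)$. Then $y\otimes z_m$ is a probe, so (2) gives
$$|F_p(h\otimes y\otimes z)|\le\sum_mw_m|P_m(h\otimes y\otimes z_m)|\le\frac1\alpha\sum_mw_mA^{c-H}\sum_\omega|P_m(h\otimes e_\omega)| .$$
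Let $z'$ be the test with $g(\omega,\iota)=\operatorname{sgn}P_m(h\otimes e_\omega)\cdot\operatorname{sgn}\chi_m(\iota)$. Since $\|\chi_m\|_1\ge1$, the $m$-th summand on the right is at most $F^m(h\otimes z')$. So we may take $\Lambda=1/\alpha$.

**Policies that use the hint.** Apply Theorem 4.4 with $b=H$ and accuracy $\epsilon/D$, and let $\Delta$ be the error of the returned model. The $\ell_1$-error under a hint-dependent policy equals $\sum_\iota\Delta(u_\iota\otimes e_\iota)$ for suitable probes $u_\iota$. Lemma A.2, with $x=\iota$ and $\pi\equiv1$, bounds this by $\epsilon$. ∎

### B.5 Proof of Theorem 4.3

Here $n=SA$. Let $q(x_{1:c})\in\mathbb R^S$ list the probabilities of seeing $o_{1:c}$ and reaching $s_{c+1}=s$ under the actions $a_{1:c}$. Extend $q$ linearly to functions $h$. For every probe $y$, we have $\|q(h\otimes y)\|_1\le\|q(h)\|_1$.

**Condition 1.** A prefix enters the model linearly through two vectors. One is $q$, and the other is its analogue weighted by $\sum_{t\le c}\phi(s_t,a_t)$. The same holds for each $F^{s,a}$, with an indicator in place of $\phi$. So every cut has rank at most $2S$, and as in B.4 we may take $d=4S^2$.

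**Tests.** Let $\mathcal Z_H$ consist of the constants. For $c<H$, let $\mathcal Z_c$ consist of the tests with
$$g=g_0(x_{c+1})+\iota\,g_1(x_{c+1}),\qquad\sum_ag_1(o,a)=0\ \text{ for every }o .$$

**Condition 2.** Let $z\in\mathcal Z_b$ be unit, with $b<H$. Averaging over the uniform action $a_{b+1}$ removes the contribution of $\phi(s_t,a_t)$ for all $t\le b$. Hence, for every function $u$ of $x_{1:b}$,
$$F_p(u\otimes z)=\sum_sq(u)_s\ \mathbb E\Big[g_0+g_1\cdot\frac1H\sum_{t>b}\phi(s_t,a_t)\ \Big|\ s_{b+1}=s\Big].$$
The integrand is a convex combination of $g_0$ and $g_0+g_1$, so it lies in $[-1,1]$. Thus
$$|F_p(h\otimes y\otimes z)|\le\|q(h)\|_1 .$$
For $b=H$ the same bound is immediate.

Now put $\psi(a)=\mathbf 1\{a=1\}-\mathbf 1\{a=2\}$, and let $z^*\in\mathcal Z_c$ have $g=\iota\,\psi(a_{c+1})$. The form $F^{s,1}-F^{s,2}$, evaluated against $z^*$, averages the quantity
$$\frac1H\sum_t\mathbf 1\{s_t=s\}\,\psi(a_t)\,\psi(a_{c+1}).$$
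Each term with $t\ne c+1$ vanishes on averaging over the later of its two actions. Therefore
$$(F^{s,1}-F^{s,2})(h\otimes z^*)=\frac2{AH}\,q(h)_s .$$
Summing absolute values over $s$ proves (3) with $\Lambda=AH/2$.

**Estimates.** Run the algorithm for each $b=1,\dots,H$, with accuracy $\epsilon'=\epsilon/(ADH)$ and failure probability $\delta/H$. The run with $b=H$ gives the law of $\tau$ under every policy.

It remains to estimate the value. Let $v_b$ be the mean of $\iota$ when $\pi$ is followed for $b$ steps and uniform actions are played afterwards. We want $v_H$.

The run with $b=1$ is a base case. It has $\ell_1$-error at most $\epsilon'/A$ under uniform play, so it estimates $v_1$ within $\epsilon'$. For $1\le b<H$,
$$v_{b+1}-v_b=\sum_x\pi(x)\,F_p(e_x\otimes z_x),$$
where $z_x$ has $g=\iota\,\big(A\pi(a_{b+1}\mid x,o_{b+1})-1\big)$. This test lies in $\mathcal Z_b$ and has norm at most $A$. By Lemma A.2, the $b$-th run estimates this difference within $AD\epsilon'$. Adding the $H$ estimates gives $v_H$ within $\epsilon$. ∎
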